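# On Exact Simulation of a Known Source Using Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merhav and Weinberger determined how much information the output of an exact simulator must carry about its training sequence when the source is unknown. We ask how much of this cost remains when the source is known and the simulator has only finitely many fair bits. For a finite-alphabet memoryless source $P$ with positive letter probabilities, the answer depends on three integers $\tau\le\kappa\le\rho$. Here $\tau$ is the transcendence degree of the probabilities, $\kappa$ is the dimension spanned by the log-likelihood ratios of certain algebraic conjugates of $P$, and $\rho$ is the multiplicative rank of the ratios of the probabilities modulo the rationals.

When $n$ symbols are generated from $n$ training symbols, the least mutual information is $\frac\rho2\log n+O(1)$. With $n+r$ training symbols and $r\ge c_0(P)\log\log n$, it is

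$$\frac\tau2\log\frac{n+r}{r}+(\kappa-\tau)\log^+\frac{\sqrt n}{r}$$

up to $O(\log\log n)$. The error is $O(1)$ if, for example, $P$ is algebraic or $r\ge\sqrt n$. The lower bounds hold for every finite number of random bits, and the upper bounds are attained at every bit rate above the entropy.

**Index Terms:** Random process simulation, mutual information, method of types, Galois conjugates, transcendence degree.

## 1 Introduction

A simulator turns fair bits into a sequence with a prescribed law. For a known memoryless source of entropy $H$, any rate above $H$ bits per symbol gives a good approximation [6]. The exact law is attainable if the number of bits read may be unbounded [5], [7]. A bounded number of fair bits, on their own, can produce only dyadic probabilities.

Merhav and Weinberger [12] gave the simulator a second input, a training sequence $X^m$ from an unknown member of a parametric family. They required the output $Y^n$ to follow the law of the source exactly, and they minimized $I(X^m;Y^n)$. For exponential families, under regularity conditions and with enough random bits, the minimum behaves like $\frac{d'}2\log n$ when $m=n$, and like $\frac{d'}2\log\frac m{m-n}$ when $m-n$ is large. One integer $d'$, the dimension of the lattice of types, governs both cases. Later work supplied an explicit scheme [13] and treated delay constraints [11], fidelity criteria [14], and unknown Markov order [10].

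This mutual information is interpreted as the price of not knowing the source. To our knowledge, the corresponding problem for a known source has not been studied. We fix a memoryless source $P$ and impose the following conditions:

C1. The output is $Y^n=\phi(X^m,U^k)$, where the *key* $U^k$ consists of $k<\infty$ fair bits independent of $X^m$. The mapping $\phi$ may depend on $P$.

C2. If $X^m$ is drawn from $P$, then the law of $Y^n$ is exactly that of $n$ symbols from $P$.

C3. Subject to C1 and C2, $I(X^m;Y^n)$ is minimized.

With an infinite key the minimum would be zero. With a finite key, Condition C2 is a system of polynomial equations in $P$ with rational coefficients. It therefore also holds at every complex vector that satisfies the same rational relations as $P$. The simulator is forced to be universal for a class of sources determined by the arithmetic of $P$. For almost every $P$ this class contains all memoryless sources, so that knowledge of $P$ is of no help. In general the class may be finite, curved or disconnected, and its members may have negative or complex "probabilities". The converse argument of [12], which needs the type probabilities to be linearly independent over the class, is then unavailable.

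Our main result is that $d'$ splits into three integers $\tau\le\kappa\le\rho$, which can all be different. The least mutual information is $\frac\rho2\log n+O(1)$ for $m=n$. For $m-n=\lfloor n^\alpha\rfloor$ with $0<\alpha\le1$, it is

$$\Big[\tfrac{\tau}{2}(1-\alpha)+(\kappa-\tau)\big(\tfrac12-\alpha\big)^+\Big]\log n+O(\log\log n).$$

Two effects appear that have no counterpart in [12]. A surplus of only $O(\log\log n)$ training symbols lowers the coefficient of $\log n$ from $\rho/2$ to $\kappa/2$. When $\kappa>\tau$, there is also a transition at a surplus of $\sqrt n$.

Several ingredients come from earlier work. The importance of the arithmetic of a coin's bias for bounded-time simulation is known from [4]. Our converse for $m=n$ is a rational counterpart of the fact that a channel fixing a family of laws preserves its minimal sufficient statistic (see [8]). Our schemes use von Neumann's idea of equiprobable events [15], symmetric chains [2], a positivity theorem for polynomial ideals [3], [17], and the cyclic shift within a type class from [12].

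Section 2 defines the three integers. Section 3 treats $n\ge m$ and introduces two lemmas on finite keys. Section 4 treats $n<m$, and Section 5 gives examples. The lemmas are proved in the appendices.

## 2 Notation, Preliminaries, and Problem Formulation

Let $\mathcal A$ be an alphabet of size $q+1\ge2$, and let $P$ be a distribution on $\mathcal A$ with positive entries and entropy $H$. Logarithms written $\log$ are to base 2, and $\log^+x=\max\{\log x,0\}$. Asymptotic statements refer to $n\to\infty$. Implied constants depend only on $P$ and, where it appears, on the key rate $R$.

The *type* $t(x)\in\mathbb Z^{\mathcal A}$ of a word $x$ is its vector of letter counts, and $\mathcal T_t$ is the set of words of type $t$. We write $T=t(X^m)$ and $S=t(Y^n)$. For a complex vector $p$, let $p^t=\prod_a p_a^{t_a}$ and $p(x)=p^{t(x)}$. A type of length $N$ is *typical* if $\|t-NP\|_\infty\le\sqrt N\log N$. By Hoeffding's inequality, the atypical types have total probability smaller than any power of $1/N$.

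A *simulator* is a mapping that satisfies C1 and C2. Equivalently, it is a channel $W(y|x)$ with entries in $2^{-k}\mathbb Z$ such that $\sum_xP(x)W(y|x)=P(y)$ for all $y$.

The *locus* $V$ of $P$ is the set of $p\in(\mathbb C\setminus\{0\})^{\mathcal A}$ at which every rational polynomial vanishing at $P$ also vanishes. In particular, $\sum_ap_a=1$ on $V$. Every simulator satisfies

$$\sum_x p(x)W(y|x)=p(y)\qquad\text{for all }p\in V,\ y\in\mathcal A^n. \tag{1}$$

Let $\tau$ be the transcendence degree over $\mathbb Q$ of the field generated by the numbers $P(a)$. We use two standard facts about a generic point in characteristic zero [9].

F1. The set $V$ has finitely many irreducible components over $\mathbb C$, each of dimension $\tau$ and defined over the algebraic numbers. The point $P$ is smooth and lies on exactly one component $V_1$. Near $P$, the real points of $V$ form a $\tau$-dimensional analytic manifold $M$ of positive distributions, which is Zariski dense in $V_1$. Its tangent space at $P$ is cut out by the differentials of the rational polynomials vanishing at $P$.

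F2. Rational Laurent polynomials whose values at $P$ are linearly independent over $\mathbb Q$ are linearly independent over $\mathbb C$ as functions on $V$.

Let $\Lambda$ be the lattice of vectors in $\mathbb Z^{\mathcal A}$ with zero sum, and let $\Lambda_{\mathbb R}$ be its real span. Define

$$\Lambda_{\rm rat}=\{u\in\Lambda:P^u\text{ is rational}\},\qquad \Lambda_{\rm alg}=\{u\in\Lambda:P^u\text{ is algebraic}\},$$

and put $\rho=q-\operatorname{rank}\Lambda_{\rm rat}$.

Call a component of $V$ *positive* if, for every $\delta>0$, it contains a point with $|\arg p_a|\le\delta$ for all $a$. For $p\in V$, let $\lambda(p)$ be the vector with entries $\ln(|p_a|/P(a))$. It defines a linear form on $\Lambda_{\mathbb R}$. Let $\mathcal L$ be the span of these forms as $p$ ranges over the positive components, and put $\kappa=\dim\mathcal L$.

The derivatives of $\lambda$ at $P$ along $M$ form a $\tau$-dimensional subspace $\mathcal L_{\rm tan}\subseteq\mathcal L$, and every $\lambda(p)$ vanishes on $\Lambda_{\rm rat}$. Hence

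$$\tau\le\kappa\le\rho\le q .$$

We say that $P$ is *regular* if every positive component contains a point with positive real coordinates. This holds if $V$ is irreducible over $\mathbb C$. It also holds if $P$ is algebraic. In that case $V$ is the finite set of Galois conjugates of $P$, and the positive components are the conjugates that are probability distributions.

**Lemma 1** *Let $\mathcal L_0$ be the space of linear forms on $\Lambda_{\mathbb R}$ that vanish on $\Lambda_{\rm alg}$.*

*(a) For $u\in\Lambda_{\rm alg}$, the function $p^u$ is constant on each component. Thus $\lambda(p)-\lambda(p')\in\mathcal L_0$ for $p,p'$ in the same component. The forms $\lambda(p)$, $p\in M$, span $\mathcal L_0$.*

*(b) For all small $\delta$, each positive component contains a point with $|\arg p_a|\le\delta$ for all $a$ and $\|\lambda(p)\|_\infty=O(\log(1/\delta))$.*

*(c) There is a nonzero homogeneous polynomial $f$, with nonnegative real coefficients, that vanishes on every component that is not positive.*

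We also need two elementary entropy estimates. Integer parts of vectors are taken coordinatewise.

**Lemma 2** *(a) Let $\xi$ take values in a translate of a fixed $d$-dimensional lattice, and let $\ell_1,\dots,\ell_d$ be fixed independent linear forms on its span. Suppose that $\boldsymbol E|\ell_i(\xi)-a_i(Z)|=O(\sigma_i)$, where $\sigma_i\ge1$ and the $a_i$ are functions of a random variable $Z$. Then*

$$H(\xi|Z)\le\sum_i\log\sigma_i+O(1).$$

*(b) The type $T_N$ of $N$ source symbols has entropy $\frac q2\log N+O(1)$. For a fixed linear surjection $\pi:\Lambda_{\mathbb R}\to\mathbb R^d$, uniformly in $v\in\mathbb R^d$,*

$$H\big(\lfloor\pi(T_N-NP)+v\rfloor\big)=\tfrac d2\log N+O(1).$$

## 3 The Case $n\ge m$

Let $\Gamma_n$ be the class of the random number $P(X^n)$ modulo multiplication by positive rationals. Our first theorem shows that $\Gamma_n$ takes over the role played by the type class in [12].

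**Theorem 1** *(a) A simulator with $n>m$ exists if and only if every $P(a)$ is a dyadic rational.*

*(b) For $n=m$, every simulator satisfies*

$$I(X^n;Y^n)\ge H(\Gamma_n)=\frac\rho2\log n+O(1).$$

*(c) For $n=m$ and every $R>H$, there are simulators with $k\le nR$ and*

$$I(X^n;Y^n)\le H(\Gamma_n)+o(1).$$

Part (c) rests on two lemmas that will be used again in Section 4. The first converts a reversible channel on types, with arbitrary real entries, into an exact simulator with a short key. The channel may consult an additional training block $z$.

**Lemma 3** *Fix $b\ge0$. For each $z\in\mathcal A^b$, let $K_z$ be a channel on the types of length $N$. Assume that, for $t\ne t'$, the entry $K_z(t'|t)$ vanishes unless $t,t'$ are typical and $t'-t\in\Lambda_{\rm alg}$. Assume also that*

$$|\mathcal T_t|\,p^t\sum_zp(z)K_z(t'|t)=|\mathcal T_{t'}|\,p^{t'}\sum_zp(z)K_z(t|t')\qquad\text{for all }p\in V. \tag{2}$$

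*Then, for large $N$, there is a simulator from $\mathcal A^N\times\mathcal A^b$ to $\mathcal A^N$ with key length $\lceil N^{2/3}\rceil$ whose output type, on every input $(x,z)$, has a law within variational distance $2^{-\sqrt N}$ of $K_z(\cdot|t(x))$. Its channel is invariant under a common permutation of the positions of $x$ and of the output.*

The second lemma shows that it suffices to control the information shared by the types.

**Lemma 4** *Let $n\le m\le2n$ and $R>H$. Given simulators with key length $o(n)$ and $I(T;S)\le J_n$, there are simulators with $k\le nR$ and $I(X^m;Y^n)\le J_n+o(1)$.*

*Proof of Theorem 1.* A dyadic source can be generated from the key alone. If some $P(a)$ is irrational, then $V$ contains a point $p\ne P$. By (1) and the Cauchy–Schwarz inequality,

$$\frac{|p(y)|^2}{P(y)}\le\sum_xW(y|x)\frac{|p(x)|^2}{P(x)} .$$

Summing over $y$ gives $\theta^n\le\theta^m$, where $\theta=1+\sum_a|p_a-P(a)|^2/P(a)>1$. Hence $n\le m$.

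If $P$ is rational but not dyadic, take an odd prime $\ell$ dividing a denominator, and let $\ell^j$ be its highest power in any denominator. Some $P(y)$ has $\ell^{nj}$ in its denominator, whereas a dyadic combination of the $P(x)$ has at most $\ell^{mj}$. This proves part (a).

For part (b), $W$ is a rational stochastic matrix with a strictly positive stationary vector. All its communicating classes are therefore closed. On each class, the stationary vector is unique up to scale and solves a rational linear system. Thus $P(x)/P(y)$ is rational whenever $W(y|x)>0$. It follows that $\Gamma_n$ is a function of $Y^n$ as well as of $X^n$, which gives the inequality.

To evaluate $H(\Gamma_n)$, note that $\Gamma_n$ is the class of $T$ modulo $\Lambda_{\rm rat}$. Choose a surjection $\pi:\Lambda_{\mathbb R}\to\mathbb R^\rho$ that is integer-valued on $\Lambda$ and vanishes on $\Lambda_{\rm rat}$. Then $\Gamma_n$ determines $\lfloor\pi(T-nP)\rfloor$, which in turn leaves boundedly many possibilities for $\Gamma_n$. Now apply Lemma 2(b).

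For part (c), use Lemma 3 with $b=0$. If $t$ is typical, let $K(\cdot|t)$ be the law of $T$ conditioned on being typical and congruent to $t$ modulo $\Lambda_{\rm rat}$. Leave atypical types unchanged. Equation (2) holds because $p^u=P^u$ on $V$ for $u\in\Lambda_{\rm rat}$.

The resulting law of $(T,S)$ is within variational distance $O(1/n)$ of that of two types drawn independently given $\Gamma_n$. The latter pair has mutual information $H(\Gamma_n)$. Since there are polynomially many types, continuity of entropy gives $I(T;S)=H(\Gamma_n)+o(1)$. Lemma 4 finishes the proof. □

## 4 The Case $n<m$

### 4.1 Main Theorem for the Case $n<m$

Write $r=m-n$, and define

$$\Phi(n,r)=\frac\tau2\log\frac{n+r}r+(\kappa-\tau)\log^+\frac{\sqrt n}r .$$

**Theorem 2** *(a) For all $r\ge1$, every simulator satisfies*

$$I(X^m;Y^n)\ge\Phi(n,r)-O(\log\log n).$$

*The error term is $O(1)$ if $P$ is regular or if $r\ge\sqrt n$.*

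*(b) There is a constant $c_0=c_0(P)$ such that, for every $R>H$ and all $r\ge c_0\log\log n$, there are simulators with $k\le nR$ and*

$$I(X^m;Y^n)\le\Phi(n,r)+O(1).$$

*Comments:*

(a) The error terms are uniform in $r$ and, in part (a), in $k$.

(b) The formula describes how far the output type can be moved from the centered input type. It can be moved by about $\sqrt r$ in $\tau$ directions and by about $r$ in $\kappa-\tau$ further directions. In the remaining directions it can be redrawn over its whole range $\sqrt n$. Shuffling and truncating the training sequence, as in [12], moves it by about $\sqrt r$ in every direction.

For $r\ge n$ we have $\Phi(n,r)=O(1)$, and a simulator may ignore all but $2n$ training symbols. We therefore assume $r\le n$ in both proofs.

### 4.2 Proof of the Lower Bound

Put $\Delta=T-S-rP$. This vector lies in $\Lambda_{\mathbb R}$ and has mean zero. Multiplying (1) by $P(y)/p(y)$ and summing over $y$ gives

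$$\boldsymbol E\,(p/P)^{T-S}=1\qquad\text{for all }p\in V, \tag{3}$$

where $p/P$ is taken coordinatewise. We derive three bounds on $\Delta$ from this identity.

First, let $p(\epsilon)$ be an analytic curve in $M$ through $P$, with $\lambda(p(\epsilon))=\epsilon v+O(\epsilon^2)$. Along it, (3) reads

$$\boldsymbol E\,e^{\langle\lambda(p(\epsilon)),\Delta\rangle}=e^{-r\langle\lambda(p(\epsilon)),P\rangle}.$$

Comparing the coefficients of $\epsilon^2$, and using $\boldsymbol E\Delta=0$, gives $\boldsymbol E\langle v,\Delta\rangle^2=r\sum_aP(a)v_a^2$. Thus, for each fixed form,

$$\boldsymbol E|\ell(\Delta)|=O(\sqrt r),\qquad \ell\in\mathcal L_{\rm tan}. \tag{4}$$

Second, let $p\in V$ satisfy $|\arg p_a|\le1/(2m)$ for all $a$. Since $\|T-S\|_1\le2m$, the random variable in (3) has argument at most 1 in absolute value. Its real part is therefore at least half its modulus, and

$$\boldsymbol E\,e^{\langle\lambda(p),\Delta\rangle}\le2e^{r\|\lambda(p)\|_\infty}.$$

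A variable $\xi$ with mean zero satisfies $\boldsymbol E|\xi|=2\boldsymbol E\xi^+\le2\ln(1+\boldsymbol Ee^\xi)$. Hence

$$\boldsymbol E|\langle\lambda(p),\Delta\rangle|=O(1+r\|\lambda(p)\|_\infty). \tag{5}$$

Apply this to fixed points with positive coordinates. By Lemma 1(a),

$$\boldsymbol E|\ell(\Delta)|=O(r\|\ell\|) \tag{6}$$

for all $\ell\in\mathcal L_0$. If $P$ is regular, (6) holds for all $\ell\in\mathcal L$.

Third, fix a point $p'$ in an arbitrary positive component. By Lemma 1(b), this component contains a point $p$ to which (5) applies, with $\|\lambda(p)\|_\infty=O(\log n)$. The difference $\lambda(p')-\lambda(p)$ lies in $\mathcal L_0$ and has norm $O(\log n)$. Combining (5) and (6), we obtain for each fixed form

$$\boldsymbol E|\ell(\Delta)|=O(r\log n),\qquad\ell\in\mathcal L. \tag{7}$$

Now take a basis of $\mathcal L_{\rm tan}$, extend it to a basis of $\mathcal L$, and then to a basis of all forms on $\Lambda_{\mathbb R}$. We have $S-nP=(T-mP)-\Delta$, and every fixed form satisfies $\boldsymbol E|\ell(S-nP)|=O(\sqrt n)$. Lemma 2(a) therefore gives

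$$H(S|T)\le\frac\tau2\log r+(\kappa-\tau)\log\min\{r',\sqrt n\}+\frac{q-\kappa}2\log n+O(1),$$

where $r'=r$ if $P$ is regular and $r'=r\log n$ otherwise. Part (a) follows from

$$I(X^m;Y^n)\ge H(S)-H(S|T),\qquad H(S)=\tfrac q2\log n+O(1).\qquad\square$$

### 4.3 Proof of the Upper Bound

By Lemma 4, it suffices to construct a simulator with key length $o(n)$ and $I(T;S)\le\Phi(n,r)+O(1)$. We compose two simulators. The first redraws the type while retaining $\kappa$ quantized coordinates. The second adds noise to those coordinates.

**The first stage.** By Lemma 1(a), each component of $V$ defines a character $u\mapsto p^u$ of $\Lambda_{\rm alg}$. On a positive component its values have arbitrarily small arguments, so they are positive reals. Let $\chi_1,\dots,\chi_J$ be the distinct characters of the positive components, with $\chi_1(u)=P^u$.

Distinct characters are linearly independent. Hence there is a set $\mathcal U\subset\Lambda_{\rm alg}$ of size $J$ for which the matrix $(\chi_i(u))$ is invertible. Define real numbers $w_j(u)$ by

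$$\sum_{u\in\mathcal U}w_j(u)\chi_i(u)=\delta_{ij}\sum_{u\in\mathcal U}\chi_i(u).$$

Invertibility implies that $\sum_jw_j(u)=1$ for every $u$. Put $B=\max_{j,u}|w_j(u)|$.

Take $f$ from Lemma 1(c) and an integer vector $\mu$ with $\mu+u\ge0$ for all $u\in\mathcal U$. The polynomials

$$\Psi_j(p)=\epsilon f(p)\sum_{u\in\mathcal U}w_j(u)\,p^{\mu+u}$$

are homogeneous of a common degree $b$. The polynomial $\Psi_j$ vanishes on every component except, possibly, the positive components with character $\chi_j$.

For $z\in\mathcal A^b$, let $\psi_j(z)$ be the coefficient of $p^{t(z)}$ in $\Psi_j$, divided by $|\mathcal T_{t(z)}|$. Then

$$\sum_zp(z)\psi_j(z)=\Psi_j(p).$$

Put $\psi=\sum_j\psi_j$. Because $f$ has nonnegative coefficients, $\psi\ge0$, $|\psi_j|\le B\psi$, and $\eta=\sum_zP(z)\psi(z)>0$. Choose $\epsilon>0$ so that $\psi\le1$.

Let the coordinates of $\pi:\Lambda_{\mathbb R}\to\mathbb R^\kappa$ be a basis of $\mathcal L$, multiplied by a large constant. The lattice $\Lambda_{\rm alg}$ contains every point of $\Lambda$ in its real span, and $\mathcal L\supseteq\mathcal L_0$. For a large enough constant, therefore, $u\in\Lambda$ and $\|\pi(u)\|_\infty<1$ imply $u\in\Lambda_{\rm alg}$. Moreover, $\ln(\chi_j(u)/P^u)$ is the value at $u$ of a fixed form in $\mathcal L$. By increasing the constant, we can make it as small as we wish for all such $u$.

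Set $h=\lceil c_1\log\log n\rceil$, with $c_1$ chosen so that $(1-\eta)^h\le1/\log n$. Choose $c_0>0$ so that $hb\le r/3$, and let $N=m-hb$. Partition the typical types of length $N$ into *cells* according to the value of $\lfloor\pi(t-NP)\rfloor$. On a cell containing $t_0$, define the distributions

$$Q_j(t)\propto|\mathcal T_t|\,\chi_j(t-t_0).$$

We fix the constant in $\pi$ so that $|Q_j/Q_1-1|\le1/(BJ)$ on every cell. For $t,t'$ in the same cell, let

$$K_z(t'|t)=(1-\psi(z))\,1\{t'=t\}+\sum_j\psi_j(z)Q_j(t'), \tag{8}$$

and leave atypical types unchanged. Although the $\psi_j$ may be negative, we have

$$0\le\sum_j\psi_jQ_j=Q_1\Big[\psi+\sum_j\psi_j\Big(\frac{Q_j}{Q_1}-1\Big)\Big]\le2\psi Q_1. \tag{9}$$

Thus $K_z$ is a channel. With probability $\psi(z)$ it redraws the type from a distribution on the cell that is at most $2Q_1$.

We next verify (2) for distinct $t,t'$ in one cell. On a component that is not positive, both sides vanish. On a positive component with character $\chi_j$, the two sides are

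$$\Psi_j(p)\,|\mathcal T_t|\,p^tQ_j(t')\quad\text{and}\quad\Psi_j(p)\,|\mathcal T_{t'}|\,p^{t'}Q_j(t).$$

They agree because $p^{t'-t}=\chi_j(t'-t)$.

Apply the simulator of Lemma 3 $h$ times in succession, starting from $X^N$. Each round uses a new block $z$ from the last $hb$ training symbols. The result $X'$ has exactly the law of $N$ source symbols. Let

$$T'=t(X'),\qquad C=\lfloor\pi(T'-NP)\rfloor .$$

We claim that

$$I(T;T'|C)=O(1). \tag{10}$$

By Lemma 3 and continuity of entropy, it suffices to prove this when the types evolve exactly according to (8). In that case $C$ is a function of $X^m$. Let $G$ be the indicator of the event that $X^N$ has a typical type and that at least one redraw occurs. Then $\Pr\{G=0\}=O(1/\log n)$. Given $X^m$ and $G=1$, the law of $T'$ is at most $2Q_1$ by (9), and $Q_1$ depends only on $C$. Consequently,

$$I(X^m;T'|C)\le H(G)+\log2+\Pr\{G=0\}\cdot O(\log n)=O(1),$$

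which proves (10).

By permutation invariance, $X'$ is uniform on its type class given $(T,T')$. The second stage will use only $X'$ and fresh key bits, so $T\to T'\to S$ is a Markov chain. Since $C$ is a function of $T'$,

$$I(T;S)\le I(C;S)+I(T;T'|C)\le I(C;Y^n)+O(1). \tag{11}$$

**The second stage.** Put $d=\kappa-\tau$. We first find a length $b'$ and pairwise disjoint sets $\mathcal B_i^+,\mathcal B_i^-\subset\mathcal A^{b'}$, $1\le i\le d$, with two properties:

- The probabilities satisfy $P(\mathcal B_i^+)=P(\mathcal B_i^-)>0$.
- If $g_i$ is the mean type of a source block conditioned on $\mathcal B_i^+$, minus that conditioned on $\mathcal B_i^-$, then $\pi(g_1),\dots,\pi(g_d)$ are linearly independent.

For a homogeneous integer polynomial $D=\sum_tD_tp^t$ with $D(P)=0$, let

$$g(D)=\sum_tD_tP^t\,t\in\Lambda_{\mathbb R}.$$

For a vector $v$ with zero sum, $\langle v/P,g(D)\rangle$ is the derivative of $D$ at $P$ in direction $v$. The map $v\mapsto v/P$ identifies such vectors with the forms on $\Lambda_{\mathbb R}$, and every relation satisfied by $P$ can be made homogeneous using $\sum_ap_a$. By F1, the vectors $g(D)$ therefore span the annihilator of $\mathcal L_{\rm tan}$.

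This annihilator has dimension $q-\tau$ and contains $\ker\pi$, which has dimension $q-\kappa$. We can thus choose $D^{(1)},\dots,D^{(d)}$, of a common degree, such that the vectors $\pi(g(D^{(i)}))$ are independent.

Take an integer vector $\mu'$ with large positive entries. For each nonzero coefficient $D^{(i)}_t$, place $|D^{(i)}_t|$ words of type $t+\mu'$ in $\mathcal B_i^+$ or $\mathcal B_i^-$, according to its sign. For large $\mu'$ there are enough words to make all the sets disjoint. Then

$$P(\mathcal B_i^+)-P(\mathcal B_i^-)=P^{\mu'}D^{(i)}(P)=0,$$

and $g_i$ is a positive multiple of $g(D^{(i)})$. Both properties hold.

Now split $X'$ into three parts. The *main part* consists of the first $n$ symbols, parsed into blocks of length $b'$, with any remainder left alone. The *reserve* consists of the next $\lfloor r/(3b')\rfloor$ blocks. The *tail* is the rest, and its length is between $r/3$ and $r$. The *label* of a block tells which of the sets $\mathcal B_i^\pm$, if any, contains it.

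Let $L$ be the largest power of two not exceeding $\min\{\epsilon'r,\sqrt n\}$. For a small constant $\epsilon'>0$, the reserve contains at least $L$ blocks from every $\mathcal B_i^\pm$ with probability $1-e^{-\Omega(r)}$. If it does not, we output the main part unchanged.

Otherwise, for each $i$, consider the $n_i$ main blocks that lie in $\mathcal B_i^+\cup\mathcal B_i^-$. Their signs form a uniform element of $\{+,-\}^{n_i}$. By [2], this cube can be partitioned into $\binom{n_i}{\lfloor n_i/2\rfloor}$ chains, in which each step changes one minus into a plus. Cut each chain into consecutive *segments*: as many of size $L$ as possible, followed by segments whose sizes are distinct powers of two.

Replace the sign vector by a uniformly chosen member of its segment. This takes at most $\log L$ key bits and changes fewer than $L$ signs. Wherever a sign changes, replace the block by the first unused reserve block with the new label. The modified main part is $Y^n$.

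This procedure is exact. The new sign vectors are again independent and uniform. Given all old and new labels, the output blocks are distinct blocks of $X'$, so they are independent and each has the source law conditioned on its label.

It remains to bound $I(C;Y^n)$. Let $F_i$ be the old number of plus signs in the $i$th vector minus the new number, and let $F=(F_1,\dots,F_d)$. We estimate the three terms in

$$H(C|Y^n)=H(C|Y^n,F)+H(F|Y^n)-H(F|C,Y^n). \tag{12}$$

For the first term, condition further on the main part, the reserve and the key of the second stage. The tail is independent of these, so Lemma 2(b) gives

$$H(C|Y^n,F)\ge\tfrac\kappa2\log r-O(1). \tag{13}$$

For the second term, condition on the reserve being sufficient. Given $Y^n$, the old sign vectors are then independent and uniform on the segments of the new ones. Within a segment, $F_i$ identifies the old vector.

For $j\ge1$, each chain has fewer than $2L2^{-j}$ members in segments of size at most $L2^{-j}$. There are $O(2^{n_i}/\sqrt{n_i})$ chains, so these segments have total probability $O(2^{-j}L/\sqrt{n_i})$. Here $L\le\sqrt n$, and $n_i=\Omega(n)$ except with exponentially small probability. The expected logarithm of the segment size is therefore $\log L-O(1)$. Since $e^{-\Omega(r)}\log L=O(1)$, we obtain

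$$H(F|Y^n)\ge d\log L-O(1). \tag{14}$$

For the third term, write $T'-S$ as the type of the reserve and tail, plus the types of the removed blocks, minus the types of the inserted blocks. The first contribution has mean $(N-n)P$ and variance $O(r)$. Given all labels, the others have total mean $\sum_iF_ig_i$ and variance $O(L)=O(r)$. Hence

$$\boldsymbol E\Big\|C-\pi(S-nP)-\sum_iF_i\,\pi(g_i)\Big\|^2=O(r).$$

The vectors $\pi(g_i)$ are independent, so $(C,Y^n)$ determines $F$ with mean error $O(\sqrt r)$. By Lemma 2(a),

$$H(F|C,Y^n)\le\tfrac d2\log r+O(1). \tag{15}$$

Finally, $H(C)=\frac\kappa2\log n+O(1)$ by Lemma 2(b). Combining (11)–(15),

$$I(T;S)\le\frac\kappa2\log\frac nr-d\log\frac L{\sqrt r}+O(1)=\frac\tau2\log\frac nr+d\log\frac{\sqrt n}L+O(1).$$

The right-hand side is $\Phi(n,r)+O(1)$. The two stages together use $h\lceil N^{2/3}\rceil+d\log L=o(n)$ key bits, so Lemma 4 gives part (b). □

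## 5 Examples

Consider first a binary source with odds $\beta=P(1)/P(0)$, and let $\gamma=(1+\sqrt5)/2$. The table gives the least mutual information up to $O(1)$. Its last column assumes $r\ge c_0\log\log n$.

| $\beta$ | $(\tau,\kappa,\rho)$ | $m=n$ | $m=n+r$ |
|---|---|---|---|
| $2$ or $\sqrt2$ | $(0,0,0)$ | bounded | bounded |
| $\gamma$ | $(0,0,1)$ | $\frac12\log n$ | bounded |
| $\gamma^2$ | $(0,1,1)$ | $\frac12\log n$ | $\log^+(\sqrt n/r)$ |
| $e$ | $(1,1,1)$ | $\frac12\log n$ | $\frac12\log(m/r)$ |

The second and third rows differ because the conjugate $-1/\gamma$ of $\gamma$ is negative, whereas the conjugate $\gamma^{-2}$ of $\gamma^2$ is positive. Theorem 1 also separates the two sources in the first row. For $m=n$, the cost tends to zero when $\beta=2$. It tends to exactly one bit when $\beta=\sqrt2$, because the parity of the number of ones must be preserved.

All three integers differ for the four-letter source proportional to $(1,e,\gamma^2,1+\sqrt2)$. Its locus has four components, consisting of the points proportional to $(1,z,\gamma^{\pm2},1\pm\sqrt2)$ with $z$ variable. The two with last entry $1+\sqrt2$ are positive, and $(\tau,\kappa,\rho)=(1,2,3)$. The coefficient of $\log n$ is $3/2$ for $r=0$. For $r=\lfloor n^\alpha\rfloor$, it is $1-3\alpha/2$ when $0<\alpha\le1/2$, and $(1-\alpha)/2$ when $1/2\le\alpha\le1$.

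We have not determined the cost for $1\le r<c_0\log\log n$, nor whether the $\log\log n$ term is needed for sources that are not regular. When $r$ is proportional to $n$, Theorem 2 shows that the cost is bounded but does not give its limit.

## Appendix A

*Proof of Lemma 1.* (a) For $u\in\Lambda_{\rm alg}$ and $p\in V$, the number $p^u$ is a root of the minimal polynomial of $P^u$. It is therefore constant on each component. In particular, $\lambda(p)\in\mathcal L_0$ for $p\in M$.

Conversely, suppose that all these forms annihilate $u\in\Lambda_{\mathbb R}$. The differential form $\sum_au_a\,dp_a/p_a$ then vanishes on $M$, and hence on $V_1$. Write $u=\sum_ic_iu_i$, where $u_i\in\Lambda$ and the real numbers $c_i$ are linearly independent over $\mathbb Q$. The residue of the form along any prime divisor of a smooth projective model of $V_1$ is

$$\sum_ic_i\operatorname{ord}(p^{u_i})=0.$$

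Each order is an integer, so each order is zero. The functions $p^{u_i}$ thus have no poles and are constant on $V_1$. The constants are algebraic, because $V_1$ has points with algebraic coordinates. Hence $u$ lies in the real span of $\Lambda_{\rm alg}$, as required.

(b) Consider the infimum of $\max_a\max\{|p_a|,1/|p_a|\}$ over the points of the component that satisfy $|\operatorname{Im}p_a|\le\delta\operatorname{Re}p_a$ for all $a$. It is a finite semialgebraic function of $\delta>0$. As $\delta\to0$, it is therefore bounded by a power of $1/\delta$ [1, Section 2.6].

(c) We use the following case of [17, Proposition 2.2], which rests on [3]. *If an ideal of real polynomials contains no nonzero polynomial with nonnegative coefficients, then it has a zero over the complex Puiseux series in which every coordinate has a positive real leading coefficient.*

Suppose that the ideal of real polynomials vanishing on a component $V_j$ has no such element. For each real $\delta>0$, the Puiseux zero satisfies $|\operatorname{Im}p_a|<\delta\operatorname{Re}p_a$ for all $a$. By the Tarski–Seidenberg transfer principle [1], some complex zero does too. That zero lies in $V_j$ or in its complex conjugate, so $V_j$ is positive.

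Each component that is not positive therefore lies in the zero set of a nonzero polynomial with nonnegative coefficients. Let $f$ be the product of these polynomials, made homogeneous using $\sum_ap_a$. □

*Proof of Lemma 2.* Given $Z$, the integers $\lfloor\ell_i(\xi)-a_i(Z)\rfloor$ leave boundedly many possibilities for $\xi$. An integer variable with mean absolute value $O(\sigma)$ has entropy at most $\log\sigma+O(1)$. This proves part (a), and with it the upper bounds in part (b).

By Stirling's formula, every type has probability $O(N^{-q/2})$, so $H(T_N)\ge\frac q2\log N-O(1)$. By part (a), the entropy of $T_N$ given the quantized vector is at most $\frac{q-d}2\log N+O(1)$. Subtracting gives the remaining lower bound. □

## Appendix B

*Proof of Lemma 3.* Consider an unordered pair of distinct typical types $t,t'$ with $u=t'-t\in\Lambda_{\rm alg}$. Call $x\in\mathcal T_t$ and $x'\in\mathcal T_{t'}$ *neighbors* if their Hamming distance is $\|u\|_1/2$. Each $x\in\mathcal T_t$ has the same number $\nu(t,t')\ge1$ of neighbors in $\mathcal T_{t'}$, and

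$$|\mathcal T_t|\,\nu(t,t')=|\mathcal T_{t'}|\,\nu(t',t).$$

Since $\|u\|_1=O(\sqrt N\log N)$, a word has $2^{O(\sqrt N\log^2N)}$ neighbors in total.

Define $\alpha(z)=K_z(t'|t)/\nu(t,t')$ and $\beta(z)=K_z(t|t')/\nu(t',t)$. Equation (2) becomes

$$\sum_z\alpha(z)p(z)=p^u\sum_z\beta(z)p(z)\qquad\text{for all }p\in V. \tag{B.1}$$

We will round $(\alpha,\beta)$ downward to a dyadic solution of this equation.

Let $\mathbb K$ be the number field generated by the numbers $P^v$, $v\in\Lambda_{\rm alg}$. The $\mathbb K$-span of the numbers $P(z)$ is finite-dimensional over $\mathbb Q$. Fix a basis of it, and represent each basis element as the value at $P$ of a rational Laurent polynomial. Expand $P(z)$ and $P^uP(z)$ in this basis. The expansions remain valid on $V$. By F2, (B.1) is then equivalent, for real $(\alpha,\beta)$, to a homogeneous rational linear system of bounded size.

Multiplication by $P^u$ is a product of $O(\|u\|_1)$ matrices from a fixed finite set of rational matrices. After clearing denominators, the system therefore has integer coefficients of size $2^{O(\|u\|_1)}$. By Cramer's rule, the extreme rays of its cone of nonnegative solutions are generated by integer vectors of size $2^{O(\|u\|_1)}$.

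By Carathéodory's theorem, $(\alpha,\beta)$ is a nonnegative combination of at most $2|\mathcal A|^b$ such vectors. Round the coefficients of this combination down to multiples of $2^{-k_0}$, where $k_0=\lceil N^{2/3}\rceil$. We obtain a nonnegative solution $(\alpha',\beta')\le(\alpha,\beta)$ of (B.1), with entries in $2^{-k_0}\mathbb Z$ and entrywise error at most $2^{O(\sqrt N\log N)-k_0}$.

Given $z$, move from $x$ to each neighbor $x'\in\mathcal T_{t'}$ with probability $\alpha'(z)$, and in the reverse direction with probability $\beta'(z)$. Do this for every pair of types, and let each word stay in place with the remaining probability. That probability is nonnegative because we rounded down.

By (B.1) at $p=P$, the channel averaged over $z$ is in detailed balance with the source law. It is therefore a simulator, and it is permutation invariant by construction. For large $N$, the total rounding error in each row is at most

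$$2^{O(\sqrt N\log^2N)-k_0}\le2^{-\sqrt N}.\qquad\square$$

## Appendix C

*Proof of Lemma 4.* Suppose that the given simulator uses $k_0=o(n)$ bits, and let $\tilde W(s|t)=\Pr\{S=s\,|\,T=t\}$. Put $k=\lfloor nR\rfloor$ and $k_1=k-k_0$.

As in [12], enumerate each output type class and shift the output cyclically within its class by a uniform $k_1$-bit integer. This preserves the output law and the output type. The resulting simulator $W_1$ has key length $k$.

Fix an input type $t$. Form a matrix with rows indexed by $\mathcal T_t$, each row being the average of $2^kW_1(\cdot|x')$ over $x'\in\mathcal T_t$. Its row and column sums are integers. By the integrality theorem for network flows [16], each entry can be rounded up or down to an integer without changing these sums.

Do this for every $t$, and divide by $2^k$ to obtain a channel $W$. Since $P(x)$ is constant on $\mathcal T_t$, the channel $W$ is a simulator with the same joint law of $(T,S)$. For $x\in\mathcal T_t$ and $y\in\mathcal T_s$,

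$$W(y|x)\le\tilde W(s|t)\Big(\frac1{|\mathcal T_s|}+2^{-k_1}\Big)+2^{-k}.$$

Using $P(y)=\Pr\{S=s\}/|\mathcal T_s|$, we get

$$I(X^m;Y^n)\le I(T;S)+\boldsymbol E\log\Big(1+\frac{2^{1-k_1}|\mathcal T_S|}{\tilde W(S|T)}\Big). \tag{C.1}$$

Let $\epsilon=(R-H)/3$. The event $|\mathcal T_S|>2^{n(H+\epsilon)}$ has exponentially small probability. So does the event $\tilde W(S|T)<2^{-n\epsilon}$, because there are polynomially many types. Outside these events, the logarithm in (C.1) is exponentially small. On them it is $O(n)$, since every nonzero value of $\tilde W$ is at least $2^{-k}|\mathcal A|^{-m}$. The expectation therefore tends to zero. □
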